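# SimFBO Is Gradient Descent Ascent: An Exact Minimax Reformulation of Federated Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bilevel optimization (FBO) is usually analyzed separately from federated minimax optimization, because a method such as SimFBO tracks three objectives rather than one. Standard minimax reformulations either lack strong concavity or are approximate, with constants that degenerate at high accuracy. We show that neither defect is necessary. Each client can form from its own data a single loss that is globally smooth, strongly convex in one auxiliary variable and strongly concave in another. For every choice of client weights, the saddle value of the weighted sum equals the bilevel objective exactly. FBO therefore reduces to federated nonconvex–strongly-concave minimax optimization as a black box, with no loss in the dependence on the accuracy or the number of clients. In the new variables, SimFBO and ShroFBO are local gradient descent ascent, and we prove their linear speedup without third-order smoothness and for arbitrarily unequal workloads. The maximization cannot be removed: on a scalar problem with $n$ clients, our reformulation has three variables, whereas every exact nondegenerate reformulation as federated minimization needs $n-1$.

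## 1 Introduction

Meta-learning, hyperparameter tuning and representation learning over distributed data lead to nested problems. Given client weights $w$ in the probability simplex, write $F_w=\sum_iw_if_i$ and $G_w=\sum_iw_ig_i$, and consider

$$\min_{x\in\mathbb R^{d_x}}\ \Phi_w(x):=F_w\big(x,y_w^*(x)\big)\qquad\text{s.t.}\qquad y_w^*(x)=\arg\min_{y\in\mathbb R^{d_y}}G_w(x,y).\tag{1}$$

The intended problem has prescribed weights $w=p$. Early methods solve it with communication sub-loops [5, 6]. SimFBO, due to Yang, Xiao and Ji [1], instead updates $x$, $y$ and a linear-system variable $v$ simultaneously. When clients do unequal amounts of work, it solves (1) with some $w\ne p$. Its variant ShroFBO restores $w=p$.

The aggregation in [1] is modeled on a federated minimax method [2]. However, the discussion after Proposition 2 of [1] explains that the minimax analysis does not carry over, since the three variables serve three different objectives. We ask whether they really do.

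> *Can each client form one loss from its own data so that, for all weights $w$, problem (1) is exactly a smooth nonconvex–strongly-concave (NC-SC) minimax problem in the weighted sum of these losses?*

All weights matter because a client does not know the other clients' data or workloads. The available reformulations fall short in different ways. Below, $\epsilon$ is the target squared gradient norm.

- The value-function penalty [7, 8, 9] is additive over clients and strongly concave, but inexact. Its parameter, and with it the smoothness constant and the noise level, grows like $\epsilon^{-1/2}$.
- The Lagrangian of the constraint $\nabla_yG_w=0$ is exact, but only linear in the multiplier. Regularizing it [10] introduces a bias and gives strong concavity of order only $\epsilon^{1/2}$.
- Smooth exact penalties [14, 15] are nonlinear in $G_w$, and their gradients involve its third derivatives.

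### 1.1 Our Contributions

**An exact client-wise reformulation.** We answer the question affirmatively with an explicit loss that is linear in $(f_i,g_i)$ and has condition number $3\kappa$, where $\kappa$ is the lower-level condition number (Theorem 1). It uses the same oracles as SimFBO. Guarantees for unconstrained NC-SC problems thus become guarantees for FBO (Corollary 1).

**A stronger guarantee for SimFBO and ShroFBO.** With equal stepsizes for $y$ and $v$, both methods are local gradient descent ascent (Proposition 1). We prove a linear speedup for them with explicit dependence on $\kappa$ (Theorem 2). The proof drops three conditions of [1]: Lipschitz continuity of $\nabla^3g_i$, Lipschitz continuity of $\nabla^2f_i$, and comparable workloads.

**Necessity of each ingredient.** Without maximization, the required number of variables is exactly $n-1$, even for $d_x=d_y=1$ (Theorem 3). Neither auxiliary block can be made smaller, and no exact reformulation depends on $g_i$ only through its values with a bounded coefficient (Theorem 4).

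| Reformulation | Exact | Additive over clients | Strong concavity | Smoothness |
|---|---|---|---|---|
| Value-function penalty [7, 8] | ✗ | ✓ | $\Theta(\epsilon^{-1/2})$ | $\Theta(\epsilon^{-1/2})$ |
| Lagrangian, bounded multiplier | ✓ | ✓ | $0$ | $O(1)$ |
| Regularized Lagrangian [10] | ✗ | ✓ | $\Theta(\epsilon^{1/2})$ | $O(1)$ |
| **This paper** | ✓ | ✓ | $\Theta(1)$ | $O(1)$ |

*Table 1: Minimax reformulations of (1). Only the dependence on $\epsilon$ is shown.*

## 2 From Three Objectives to One

The constants $\mu,L_f,L_1,L_2$ are those of Assumption 1 below. Throughout, we set

$$\kappa=\frac{L_1}{\mu},\qquad r=\frac{L_f}{\mu},\qquad \ell=L_1+4rL_2,\qquad \lambda=\frac{4\ell}{\mu},\qquad M=9\kappa\ell.$$

### 2.1 Preliminary: SimFBO and ShroFBO

Define the Lagrangian of client $i$ by

$$\Lambda_i(x,y,v)=f_i(x,y)-v^\top\nabla_yg_i(x,y).$$

Let $v_w^*=[\nabla^2_{yy}G_w]^{-1}\nabla_yF_w$, evaluated at $(x,y_w^*(x))$. Then $\|v_w^*\|\le r$, and the implicit function theorem gives $\nabla\Phi_w(x)=\sum_iw_i\nabla_x\Lambda_i(x,y_w^*,v_w^*)$. SimFBO moves $x$, $y$ and $v$ against stochastic estimates of

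$$\nabla_xf_i-\nabla^2_{xy}g_i\,v=\nabla_x\Lambda_i,\qquad \nabla_yg_i=-\nabla_v\Lambda_i,\qquad \nabla^2_{yy}g_i\,v-\nabla_yf_i=-\nabla_y\Lambda_i,\tag{2}$$

respectively.

In each round, the server samples a set $C$ of $P$ clients uniformly without replacement. Client $i$ starts from the server's point and takes $\tau_i$ steps along (2). Its $k$-th step has stepsizes $\alpha_{i,k}(\eta_x,\eta_y,\eta_v)$. We take the coefficients $\alpha_{i,k}>0$ to be the same in every round.

Let $h_i$ be the average of the client's directions with weights $\alpha_{i,k}/\|\alpha_i\|_1$, and let $\rho=\sum_jp_j\|\alpha_j\|_1$. The server steps against $\frac nP\sum_{i\in C}w_ih_i$ with stepsizes $\rho(\gamma_x,\gamma_y,\gamma_v)$, and then projects $v$ onto the ball of radius $r$. SimFBO uses $w_i=p_i\|\alpha_i\|_1/\rho$, and ShroFBO uses $w_i=p_i$.

### 2.2 A Change of Variables

In (2), $y$ follows the derivative in $v$, and $v$ follows the derivative in $y$. This swap disappears in the variables

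$$a=y-\frac v{2\lambda},\quad b=y+\frac v{2\lambda},\qquad\text{that is,}\qquad y=\frac{a+b}2,\quad v=\lambda(b-a).\tag{3}$$

We write $z=(a,b)$, and let $z_w^*(x)$ be the point corresponding to $(y_w^*,v_w^*)$.

**Proposition 1.** *If $\eta_y=\eta_v$, a step along (2) is a gradient step on $\Lambda_i$ that descends in $x$ and $a$ and ascends in $b$, with stepsize $\eta_y/\lambda$ for both $a$ and $b$. The server's projection is the Euclidean projection in $(x,a,b)$ onto the strip $\mathcal S=\{\lambda\|b-a\|\le r\}$.*

The change of variables also exposes curvature. For a symmetric matrix $H$,

$$-v^\top Hy=\tfrac\lambda2\big(a^\top Ha-b^\top Hb\big).$$

Thus the strong convexity of $g_i$ supplies convexity in $a$ and concavity in $b$. For our choice of $\lambda$, it dominates the remaining curvature on $\mathcal S$. Since (3) only changes coordinates, it introduces no bias.

### 2.3 The Client-side Minimax Loss

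Outside $\mathcal S$, the Lagrangian need not be smooth or concave in $b$. Restricting to $\mathcal S$ does not give a standard minimax problem, because the constraint couples $a$ and $b$. We therefore extend $\Lambda_i$ from $\mathcal S$ to the whole space.

Put $u=(b-a)/2$ and $u_0=r/(2\lambda)$. Define a smooth clipping map and a central-difference remainder by

$$\chi(u)=\begin{cases}u,&\|u\|\le u_0,\\[2pt] \Big(\dfrac{2u_0}{\|u\|}-\dfrac{u_0^2}{\|u\|^2}\Big)u,&\|u\|>u_0,\end{cases}$$

$$E_g(x,y,u)=g(x,y+u)-g(x,y-u)-2u^\top\nabla_yg(x,y).$$

The loss of client $i$ is $\mathcal L_i=\mathcal L[f_i,g_i]$, where

$$\boxed{\ \mathcal L[f,g](x,a,b)=f(x,y)+\lambda\Big(g(x,a)-g(x,b)+E_g\big(x,y,\chi(u)\big)\Big).\ }\tag{4}$$

On $\mathcal S$ we have $\chi(u)=u$, so the values of $g_i$ cancel and $\mathcal L_i=\Lambda_i$. One can read (4) as a value-function penalty with a fixed parameter, plus a correction that removes its bias. We write

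$$\mathcal L_w=\sum_iw_i\mathcal L_i,\qquad \Psi_w(x,a)=\max_b\mathcal L_w(x,a,b).$$

## 3 Main Result

### 3.1 Assumptions and Definitions

**Definition 1.** A function is *$L$-smooth* if its gradient is $L$-Lipschitz. A random point $x$ is *$\epsilon$-stationary* for $\Phi$ if $\mathbb E\|\nabla\Phi(x)\|^2\le\epsilon$.

**Assumption 1.** Each $f_i$ is $L_f$-Lipschitz and $L_1$-smooth. Each $g_i$ is $L_1$-smooth, has an $L_2$-Lipschitz Hessian, and is $\mu$-strongly convex in $y$. All four constants are positive.

**Assumption 2.** Clients have unbiased estimates of $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$, with variances at most $\sigma_f^2$, $\sigma_g^2$ and $\sigma_{gg}^2$. Samples are independent across clients and steps.

We set $\sigma^2=\sigma_f^2+r^2\sigma_{gg}^2+\lambda^2\sigma_g^2$. The symbol $\lesssim$ hides absolute constants only.

### 3.2 Exactness and the Black-box Reduction

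**Theorem 1.** *Under Assumption 1, the following hold for every $w$.*

1. *Each $\mathcal L_i$ is $M$-smooth on $\mathbb R^{d_x+2d_y}$, $3\ell$-strongly convex in $a$, and $3\ell$-strongly concave in $b$.*
2. *For every $x$, the unique saddle point of $\mathcal L_w(x,\cdot,\cdot)$ is $z_w^*(x)$, and*
$$\Phi_w(x)=\min_a\max_b\sum_{i=1}^nw_i\mathcal L_i(x,a,b).$$
3. *For all $(x,a,b)$, we have $\|\nabla\Phi_w(x)\|^2\le10\kappa^2\|\nabla\mathcal L_w(x,a,b)\|^2$. In particular, $\|\nabla\Phi_w(x)\|^2\le10\kappa^2\|\nabla\Psi_w(x,a)\|^2$.*

Because (4) is linear in $(f,g)$, it preserves expectations and finite sums. It also preserves the usual conditions on oracles.

**Proposition 2.** *The gradient of $\mathcal L[f,g]$ can be computed from one gradient of $f$, five gradients of $g$, and one Hessian-vector product of $g$. Under Assumption 2, this gives an unbiased estimate of $\nabla\mathcal L_i$ with variance $\lesssim\sigma^2$ at every point. If $\nabla(f_i-F_w)$, $\nabla(g_i-G_w)$ and $\nabla^2(g_i-G_w)$ have norm at most $\delta$ everywhere, then $\|\nabla\mathcal L_i-\nabla\mathcal L_w\|\lesssim(1+r+\lambda)\delta$.*

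**Corollary 1 (Black-box reduction).** *Run any algorithm, in any communication model, on the NC-SC problem $\min_{(x,a)}\max_b\sum_iw_i\mathcal L_i$. If it returns an $\epsilon/(10\kappa^2)$-stationary point $(x,a)$ of $\Psi_w$, then $x$ is $\epsilon$-stationary for $\Phi_w$. Each gradient query costs $O(1)$ bilevel queries at the same client and no communication. The minimax instance does not depend on $\epsilon$, and $\inf\Psi_w=\inf\Phi_w$.*

As an example, consider SAGDA [3, Theorem 1 (Option I) and Corollary 1]. That result assumes equal weights, smooth client losses, unbiased gradients with bounded variance, and a Polyak–Łojasiewicz condition in the maximized variable, which strong concavity implies. Sampling $P$ clients without replacement, it reaches an $\epsilon$-stationary point of the max function in $O(P^{-1}\epsilon^{-2})$ local steps and $O(\epsilon^{-1})$ rounds. Its constants depend on $n/P$, and it needs no bound on client dissimilarity. Corollary 1 gives the same rates for FBO. For comparison, Theorems 1 and 2 of [1] use $O(P^{-1}\epsilon^{-2})$ rounds under partial participation.

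The reduction costs polynomial factors in $\kappa$, which we do not claim to be optimal. Some such cost is unavoidable, since bilevel problems have a worse dependence on $\kappa$ than minimax problems [13].

### 3.3 Convergence and Complexity Analysis

SimFBO uses equal stepsizes for $a$ and $b$, so generic two-timescale minimax theorems do not apply to it directly. Strong convexity in $a$ allows a short analysis with a single tracking error for $(y,v)$. Define

$$\omega=n\max_iw_i,\qquad \frac1{\tau_w}=\sum_iw_i\frac{\|\alpha_i\|_2^2}{\|\alpha_i\|_1^2},\qquad \zeta^2=\sup_x\sum_iw_i\big\|(\nabla\mathcal L_i-\nabla\mathcal L_w)(x,z_w^*(x))\big\|^2.$$

For plain local SGD, $\tau_w$ is the weighted harmonic mean of the $\tau_i$. If $\sum_iw_i\|\nabla_yg_i(x,y_w^*(x))\|^2\le\sigma_{gh}^2$, which follows from Assumption 4 of [1], then $\zeta^2\le(L_f+rL_1)^2+2\lambda^2\sigma_{gh}^2$.

**Theorem 2.** *Let $w$ be the weights used by SimFBO or ShroFBO. Suppose that Assumptions 1 and 2 hold, $\zeta<\infty$ and $\|v^{(0)}\|\le r$. Let $\Delta>0$ satisfy*

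$$\Phi_w(x^{(0)})-\inf\Phi_w+\tfrac\ell2\|z^{(0)}-z_w^*(x^{(0)})\|^2\le\Delta.$$

*With the stepsizes in (8) and (12), the iterates satisfy*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi_w(x^{(t)})\|^2\lesssim\frac{\omega\kappa^3\ell\Delta}T+\kappa^2\sqrt{\frac{\omega\ell\Delta}T\left(\frac{\sigma^2}{P\tau_w}+\frac{n-P}{P(n-1)}\zeta^2\right)}.$$

*The term containing $\zeta$ is zero when $P=n$.*

Treat $L_f,L_1,L_2,\Delta,\omega$ and the oracle variances as constants. Full participation then needs $T=O(\kappa^4\epsilon^{-1})$ rounds and, for small $\epsilon$, $\tau_wT=O(\kappa^9n^{-1}\epsilon^{-2})$ effective local steps. These are the powers of $\kappa$ of the standard multi-loop Hessian-vector methods on one machine (see [13]), here with a linear speedup and no sub-loop.

### 3.4 What Cannot Be Simplified

One might hope to reduce FBO further, to ordinary federated minimization. We allow such a reduction considerable freedom. It may depend on the whole instance, it need only work near one weight vector, and it need only recover a stationary point.

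**Definition 2.** A *minimization reformulation with $k$ variables* consists of $C^2$ losses $\psi_1,\dots,\psi_n$ on an open subset of $\mathbb R^k$, a continuous map $w\mapsto\theta(w)$ on a nonempty open subset $U$ of the interior of the simplex, and an arbitrary decoding map $X$. For each $w\in U$, we require that:

- $\theta(w)$ is a critical point of $\psi_w=\sum_iw_i\psi_i$ with positive definite Hessian;
- $\nabla\Phi_w(X(\theta(w)))=0$.

**Theorem 3.** *For every $n\ge2$, there is an instance with $d_x=d_y=1$, satisfying Assumption 1 with absolute constants, that has a minimization reformulation with $k$ variables if and only if $k\ge n-1$.*

On this instance, minimization needs as many variables as it takes to encode the entire weight vector. The loss (4) needs three. Its remaining ingredients are also needed.

**Theorem 4.**

1. *For every $d_y$, there is an instance with $2d_y+1$ clients with the following property. If $K_i:\mathbb R^k\times\mathbb R^{k'}\to\mathbb R$ are $C^1$ and strongly convex–strongly concave, and $\min_a\max_b\sum_iw_iK_i(a,b)=\Phi_w(0)$ for all $w$, then $k\ge d_y$ and $k'\ge d_y$.*
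2. *Let $K[f,g](x,a,b)$ be any construction satisfying $|K[f,g]-K[f,g']|\le\Gamma\sup|g-g'|$ pointwise. Suppose that, on every scalar one-client instance with $(\mu,L_f,L_1,L_2)=(\frac12,1,2,3)$, the function $\inf_a\sup_bK[f,g]$ is differentiable and its derivative is everywhere within $\sqrt\epsilon$ of $\Phi'$. If $0<\epsilon\le(16\pi)^{-2}$, then $\Gamma\ge1/(32\pi\sqrt\epsilon)$.*

Part 2 covers value-function penalties and finite-difference versions of the Lagrangian. Thus the derivative of $g$ inside $E_g$ is what allows (4) to be exact with a fixed $\lambda$.

## 4 Related Work

**Bilevel optimization.** The directions (2) are those of SOBA [4], and their relation to the KKT system is known [17]. Penalty-based minimax reformulations appear in [7, 8, 9]. The closest Lagrangian approach is SGHA [10], which treats the problem as nonconvex–linear and adds an accuracy-dependent regularizer. Analyses tailored to these surrogates can avoid some of the loss suggested by Table 1 [10, 18], but they do not give an exact NC-SC problem. On one machine, third-order smoothness was removed with momentum in [12], and for SOBA itself in [11]. Theorem 2 extends the latter conclusion to local steps, client sampling and unequal workloads.

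**Federated (bilevel) learning.** Objective inconsistency and normalized aggregation originate in [19]. They were carried to minimax problems in [2] and to bilevel problems in [1]. Our client-drift and sampling estimates follow the standard arguments of these papers. FedNest [5] treats minimax problems as a special case of FBO, whereas Corollary 1 goes in the opposite direction.

**Variational principles and elicitation.** Combining a state and an adjoint state to obtain a saddle principle is classical for linear non-self-adjoint equations [16, 20]. The variables (3) are of this kind. To our knowledge, their use in (1) and the global extension (4) are new. Definition 2 is a local form of elicitation complexity [21, 22], and the first step in the proof of Theorem 3 is a version of Osband's principle [23]. Related two-stage functionals are known not to be elicitable without extra variables [24]. Theorem 3 determines how many variables our instance needs.

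## 5 Conclusion

The three objectives of SimFBO come from one saddle function. Extending that function beyond the server's projection set turns FBO into an exact federated NC-SC problem for all client weights at once, and no reduction to minimization with a bounded number of variables can do the same. The construction relies on Hessian-vector products and a strongly convex lower level. Whether a black-box reduction can also preserve the best dependence on $\kappa$ remains open.

# Supplementary material

## A Notations

We pass between $(a,b)$, $(y,u)$ and $(y,v)$ using (3) and $v=2\lambda u$. Displacements satisfy

$$\|\delta z\|^2=2\|\delta y\|^2+2\|\delta u\|^2=2\|\delta y\|^2+\frac{\|\delta v\|^2}{2\lambda^2}.\tag{5}$$

We split the loss as

$$\mathcal L_i=\lambda\big(g_i(x,a)-g_i(x,b)\big)+N_i,\qquad N_i=f_i(x,y)+\lambda E_{g_i}(x,y,\chi(u)).\tag{6}$$

## B Proofs of Preliminary Lemmas

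**Lemma 1.** *The map $\chi$ is $C^1$, with $\|\chi\|\le2u_0$ and $\|D\chi\|\le1$. If $\|u\|\ne u_0$, then $\|D^2\chi(u)[k,k]\|\le3\|k\|^2/u_0$.*

*Proof.* By scaling, take $u_0=1$. For $t=\|u\|\ge1$, we have $\chi(u)=\phi(t)u$ with $\phi(t)=2/t-1/t^2$. Since $\phi(1)=1$ and $\phi'(1)=0$, the map is $C^1$. Its norm is $2-1/t$. Its derivative is symmetric, with eigenvalues $\phi(t)$ and $1/t^2$, both in $(0,1]$.

Let $\hat u=u/t$, and let $k^\perp$ be the component of $k$ orthogonal to $u$. Then

$$D^2\chi[k,k]=2\phi'\langle\hat u,k\rangle k+\big(t\phi''\langle\hat u,k\rangle^2+\phi'\|k^\perp\|^2\big)\hat u.$$

For $t\ge1$, we have $|\phi'|=2(t-1)/t^3\le8/27$ and $|t\phi''|=|4t-6|/t^3\le2$. The bound follows from $3\cdot\frac8{27}+2\le3$. ∎

**Lemma 2.** *Under Assumption 1, $N_i$ is $\ell$-smooth in $(x,a,b)$.*

*Proof.* Drop the index $i$. The term $f(x,\frac{a+b}2)$ is $L_1$-smooth. It remains to show that $\lambda E_g(x,y,\chi(u))$ is $4rL_2$-smooth.

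First suppose that $g\in C^3$, so that $\|\nabla^3g\|\le L_2$. Write $\xi=(x,y)$, $\bar u=(0,u)$ and $\bar k=(0,k)$. The second derivative of $E_g$ at $(\xi,u)$ in the direction $(h,k)$ is

$$\nabla^2g(\xi+\bar u)[h+\bar k]^2-\nabla^2g(\xi-\bar u)[h-\bar k]^2-4\nabla^2g(\xi)[h,\bar k]-2\nabla^3g(\xi)[\bar u,h,h].$$

If the first two Hessians are replaced by $\nabla^2g(\xi)$, the first three terms cancel. The absolute value of the expression is therefore at most $L_2\|u\|(4\|h\|^2+2\|k\|^2)$. Taylor's theorem also gives

$$\|\nabla_uE_g\|=\|\nabla_yg(\xi+\bar u)+\nabla_yg(\xi-\bar u)-2\nabla_yg(\xi)\|\le L_2\|u\|^2.$$

By Lemma 1 and the chain rule, wherever $\|u\|\ne u_0$, the second derivative of $\lambda E_g(\xi,\chi(u))$ is bounded in absolute value by

$$\lambda\Big(2u_0L_2\big(4\|h\|^2+2\|k\|^2\big)+4u_0^2L_2\cdot\frac{3\|k\|^2}{u_0}\Big)=rL_2\big(4\|h\|^2+8\|k\|^2\big).$$

With $h=(\delta x,\delta y)$ and $k=\delta u$, identity (5) bounds this by $4rL_2(\|\delta x\|^2+\|\delta z\|^2)$.

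The gradient is continuous. A segment not contained in $\{\|u\|=u_0\}$ meets that set at most twice, so integration gives the Lipschitz bound along it. The remaining segments follow by continuity.

For general $g$, mollify. The mollifications have $L_2$-Lipschitz Hessians and converge to $g$ locally in $C^2$. The gradients of $E_g(\xi,\chi(u))$ then converge pointwise, and the bound passes to the limit. ∎

**Proof of Proposition 1.** The chain rule gives

$$\nabla_a\Lambda_i=\tfrac12\nabla_y\Lambda_i-\lambda\nabla_v\Lambda_i,\qquad \nabla_b\Lambda_i=\tfrac12\nabla_y\Lambda_i+\lambda\nabla_v\Lambda_i.\tag{7}$$

Hence the step $(\delta a,\delta b)=\eta(-\nabla_a\Lambda_i,\nabla_b\Lambda_i)$ is the step $(\delta y,\delta v)=\lambda\eta(\nabla_v\Lambda_i,\nabla_y\Lambda_i)$. By (2), this is the SimFBO step with $\eta_y=\eta_v=\lambda\eta$. The same linear identities apply to stochastic directions. The claim about the projection follows from (5). ∎

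**Proof of Proposition 2.** Differentiating (4) gives

$$\nabla\mathcal L[f,g]=W_0\nabla f(x,y)+\lambda\sum_{j=1}^5W_j\nabla g(x,y_j)-W_0\nabla^2g(x,y)\,\big(0,2\lambda\chi(u)\big),$$

where $y_1,\dots,y_5$ are $a$, $b$, $y+\chi(u)$, $y-\chi(u)$ and $y$. The matrices $W_j$ depend only on $(a,b)$ and have norm at most $2$, by Lemma 1 and (5). Also, $\|2\lambda\chi(u)\|\le2r$. Applying this formula to the oracle errors gives the variance bound. Applying it to $(f_i-F_w,\,g_i-G_w)$ gives the dissimilarity bound. ∎

## C Proof of Theorem 1

**Part 1.** The first term of (6) is $2\lambda L_1=8\kappa\ell$-smooth. It is strongly convex in $a$ and strongly concave in $b$, with modulus $\lambda\mu=4\ell$. Adding the $\ell$-smooth function $N_i$ leaves both moduli at least $3\ell$, and the smoothness constant at most $9\kappa\ell$.

**Part 2.** The $C^1$ functions $\mathcal L_w$ and $\Lambda_w=\sum_iw_i\Lambda_i$ agree on $\mathcal S$. Since $\mathcal S$ is the closure of its interior, their gradients also agree there. The point $(x,z_w^*(x))$ lies in $\mathcal S$, and at this point

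$$\nabla_v\Lambda_w=-\nabla_yG_w=0,\qquad \nabla_y\Lambda_w=\nabla_yF_w-\nabla^2_{yy}G_w\,v_w^*=0.$$

Thus $z_w^*(x)$ is a critical point of $\mathcal L_w(x,\cdot,\cdot)$. By Part 1, it is the unique saddle point. The saddle value is $\Lambda_w(x,y_w^*,v_w^*)=\Phi_w(x)$, and moreover $\nabla_x\mathcal L_w(x,z_w^*(x))=\nabla\Phi_w(x)$.

**Part 3.** The map $z\mapsto(\nabla_a\mathcal L_w,-\nabla_b\mathcal L_w)$ is $3\ell$-strongly monotone. Hence $3\ell\|z-z_w^*(x)\|\le\|\nabla_z\mathcal L_w(x,z)\|$, and

$$\|\nabla\Phi_w(x)\|\le\|\nabla_x\mathcal L_w\|+M\|z-z_w^*(x)\|\le\|\nabla_x\mathcal L_w\|+3\kappa\|\nabla_z\mathcal L_w\|.$$

Cauchy–Schwarz and $1+9\kappa^2\le10\kappa^2$ give the first inequality. At the maximizing $b$, Danskin's theorem gives $\nabla\mathcal L_w=(\nabla\Psi_w,0)$, which proves the second. ∎

Corollary 1 follows from Theorem 1 and Proposition 2.

## D Proof of Theorem 2

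Put $\beta=36\kappa$ and choose

$$\eta_y=\eta_v=\lambda\eta,\qquad \eta_x=\eta/\beta^2,\qquad \rho\gamma_y=\rho\gamma_v=\lambda\gamma,\qquad \rho\gamma_x=\gamma/\beta^2.\tag{8}$$

We use the state $s=(\hat x,z)$ with $\hat x=\beta x$, and write $\hat\Phi(\hat x)=\Phi_w(x)$. Let

$$D_i=(\beta^{-1}\nabla_x\Lambda_i,\ \nabla_a\Lambda_i,\ -\nabla_b\Lambda_i),\qquad D=\sum_iw_iD_i.$$

By Proposition 1, a round that starts at $s\in\mathcal S$ is

$$s_{i,0}=s,\qquad s_{i,k+1}=s_{i,k}-\eta\alpha_{i,k}\widehat D_i(s_{i,k}),\qquad h_i=\sum_k\frac{\alpha_{i,k}}{\|\alpha_i\|_1}\widehat D_i(s_{i,k}),$$

$$h=\frac nP\sum_{i\in C}w_ih_i,\qquad s^+=\Pi_{\mathcal S}(s-\gamma h),$$

where $\widehat D_i$ is an unbiased estimate of $D_i$.

Theorem 1 gives three facts that we use below.

- By strong monotonicity, $z_w^*$ is $3\kappa$-Lipschitz in $x$, and hence $\frac1{12}$-Lipschitz in $\hat x$.
- The function $\hat\Phi$ is smooth with constant $M(1+3\kappa)/\beta^2\le\ell$.
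- On $\mathcal S$, the block $D_{i,x}$ is Lipschitz in $s$ and the block $D_{i,z}$ is Lipschitz in $\hat x$, both with constant $M/\beta=\ell/4$.

### D.1 Descent in the Lyapunov Function

Let $\mathcal M=\{(\beta x,z_w^*(x)):x\in\mathbb R^{d_x}\}$, a closed subset of $\mathcal S$. Define

$$V(s)=\hat\Phi(\hat x)+\tfrac\ell2\operatorname{dist}(s,\mathcal M)^2.$$

A squared distance to a closed set has a quadratic upper model at every point. This is why we need no derivative of $z_w^*$.

**Lemma 3.** *For every $s\in\mathcal S$, there are a vector $\Xi$ and a number $A\ge\|\nabla\hat\Phi(\hat x)\|^2$ such that*

$$V(\Pi_{\mathcal S}(s-h))\le V(s)-\langle\Xi,h\rangle+\ell\|h\|^2\quad\text{for all }h,$$

$$\langle\Xi,D(s)\rangle\ge A/2,\qquad\|\Xi\|^2\lesssim A,\qquad\|D(s)\|^2\lesssim\kappa A,\qquad\sum_iw_i\|D_i(s)\|^2\lesssim\kappa A+\zeta^2.$$

*Proof.* Let $s'=(\hat x',a',b')$ be a nearest point of $\mathcal M$, and write $s-s'=(d,e)$, where $d$ is the $\hat x$-block. Comparing $s'$ with the point of $\mathcal M$ above $\hat x'+td$ gives

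$$\|d\|^2+\|e\|^2\le(1-t)^2\|d\|^2+\big(\|e\|+t\|d\|/12\big)^2.$$

Letting $t\downarrow0$ yields $\|d\|\le\|e\|/12$. It follows that $\|z-z_w^*(x)\|\le\frac43\|e\|$, and hence $\|D_x(s)-\nabla\hat\Phi(\hat x)\|\le\ell\|e\|/3$.

Set $\Xi=(\nabla\hat\Phi(\hat x)+\ell d,\ \ell e)$. The projection is nonexpansive, fixes $s'$, and does not change the $\hat x$-block. Therefore

$$V(\Pi_{\mathcal S}(s-h))\le\hat\Phi(\hat x-h_x)+\tfrac\ell2\|s-s'-h\|^2,$$

and the upper model follows from the smoothness of $\hat\Phi$.

Next, define

$$B_i=\lambda\big(\nabla_yg_i(x,a)-\nabla_yg_i(x,a'),\ \nabla_yg_i(x,b)-\nabla_yg_i(x,b')\big),\qquad Q_i=\ell\langle e,B_i\rangle.$$

Strong convexity of $g_i$ and cocoercivity of $\nabla_yg_i$ give $Q_i\ge4\ell^2\|e\|^2$ and $\|B_i\|^2\le4\kappa Q_i$. By (6) and Lemma 2,

$$\|D_{i,z}(s)-D_{i,z}(s')-B_i\|\le\ell\|e\|+\tfrac\ell4\|d\|\le\tfrac{49}{48}\ell\|e\|.\tag{9}$$

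Put $Q=\sum_iw_iQ_i$ and $A=\|\nabla\hat\Phi\|^2+Q$. Since $D_z(s')=0$, we obtain

$$\ell\langle e,D_z(s)\rangle\ge Q-\tfrac{49}{48}\ell^2\|e\|^2.$$

For the other block,

$$\langle\nabla\hat\Phi+\ell d,D_x(s)\rangle\ge\|\nabla\hat\Phi\|^2-\tfrac5{12}\ell\|e\|\|\nabla\hat\Phi\|-\tfrac1{36}\ell^2\|e\|^2\ge\tfrac12\|\nabla\hat\Phi\|^2-\tfrac18\ell^2\|e\|^2.$$

Adding these and using $\ell^2\|e\|^2\le Q/4$ proves $\langle\Xi,D(s)\rangle\ge A/2$.

The same bounds give $\|\Xi\|^2\lesssim A$ and $\|D(s)\|^2\lesssim\kappa A$. Inequality (9) and the Lipschitz bound on $D_{i,x}$ give $\sum_iw_i\|D_i(s)-D_i(s')\|^2\lesssim\kappa A$. The $w$-weighted variance of the $D_i(s')$ is at most $\zeta^2$, so that of the $D_i(s)$ is $\lesssim\zeta^2+\kappa A$. Adding $\|D(s)\|^2$ proves the last claim. ∎

### D.2 Bounds of Client Drifts

Condition on $s\in\mathcal S$, and let unsampled clients run their local steps virtually. Define

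$$\bar M=M+\lambda\sigma_{gg},\qquad\bar\eta=\eta\max_i\|\alpha_i\|_1,\qquad\delta_i^2=\max_k\mathbb E\|s_{i,k}-s\|^2,\qquad\mathcal D=\bar M^2\sum_iw_i\delta_i^2.$$

**Lemma 4.** *If $\bar M\bar\eta$ is below a sufficiently small absolute constant, then*

$$\mathcal D\lesssim\bar M^2\bar\eta^2\big(\kappa A+\zeta^2+\sigma^2/\tau_w\big).$$

*Proof.* Local iterates may leave $\mathcal S$, so we compare an arbitrary point $\tilde s$ with $s$. For the Hessian-vector terms, write $\tilde H\tilde v-Hv=\tilde H(\tilde v-v)+(\tilde H-H)v$. We have $\|v\|\le r$ and, by (5), $\|\tilde v-v\|\le\sqrt2\lambda\|\tilde s-s\|$. With (7), this gives

$$\|D_i(\tilde s)-D_i(s)\|\lesssim M\|\tilde s-s\|,\qquad\mathbb E\|\widehat D_i(\tilde s)-D_i(\tilde s)\|^2\lesssim\sigma^2+\lambda^2\sigma_{gg}^2\|\tilde s-s\|^2.\tag{10}$$

In particular, $\delta_i$ is finite by induction on $k$.

Split $s_{i,k}-s$ into its sum of mean directions and its sum of martingale differences. Apply Jensen's inequality to the first and orthogonality to the second. This gives

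$$\delta_i^2\lesssim\bar\eta^2\Big(\|D_i(s)\|^2+\frac{\|\alpha_i\|_2^2}{\|\alpha_i\|_1^2}\sigma^2+\bar M^2\delta_i^2\Big).$$

Absorb the last term into the left side, average with weights $w_i$, and apply Lemma 3. ∎

### D.3 Bounds of Aggregated Estimations

Let $\varphi=\frac{n-P}{P(n-1)}\le1$, with $\varphi=0$ if $P=n$. Let $\Sigma^2=\sigma^2/(P\tau_w)+\varphi\zeta^2$.

**Lemma 5.** *We have $\|\mathbb Eh-D(s)\|^2\lesssim\mathcal D$ and $\mathbb E\|h\|^2\lesssim\omega(\kappa A+\Sigma^2+\mathcal D)$.*

*Proof.* Write $h_i=D_i(s)+h_i'+h_i''$, where $h_i'$ averages the differences $D_i(s_{i,k})-D_i(s)$ and $h_i''$ averages the oracle errors. By (10),

$$\sum_iw_i\mathbb E\|h_i'\|^2\lesssim\mathcal D,\qquad\sum_iw_i\mathbb E\|h_i''\|^2\lesssim\sigma^2/\tau_w+\mathcal D.$$

The first claim follows from $\mathbb Eh-D(s)=\sum_iw_i\mathbb Eh_i'$.

For fixed vectors $Y_i$, sampling without replacement gives

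$$\begin{aligned}\mathbb E\Big\|\frac nP\sum_{i\in C}w_iY_i\Big\|^2&=\frac{n(P-1)}{P(n-1)}\Big\|\sum_iw_iY_i\Big\|^2+n\varphi\sum_iw_i^2\|Y_i\|^2\\&\le\Big\|\sum_iw_iY_i\Big\|^2+\omega\varphi\sum_iw_i\|Y_i\|^2.\end{aligned}\tag{11}$$

The final bound is trivial when $n=1$. For $Y_i=D_i(s)$, Lemma 3 bounds it by $\lesssim\omega(\kappa A+\varphi\zeta^2)$. For $Y_i=h_i'$, its expectation is $\lesssim\omega\mathcal D$. The $h_i''$ are centered, mutually independent and independent of $C$, so they contribute

$$\frac nP\sum_iw_i^2\,\mathbb E\|h_i''\|^2\lesssim\frac\omega P\big(\sigma^2/\tau_w+\mathcal D\big).$$

Combining the three contributions proves the second claim. ∎

### D.4 Completing the Proof

For a sufficiently small absolute constant $c>0$, choose $\gamma$ and $\eta$ so that

$$\gamma=\min\Big\{\frac c{\omega\kappa\ell},\ \sqrt{\frac\Delta{\omega\ell\Sigma^2T}}\Big\},\qquad\bar M^2\bar\eta^2\le\min\Big\{\frac c\kappa,\ \frac{\kappa\ell\Delta}{T(\zeta^2+\sigma^2/\tau_w)}\Big\}.\tag{12}$$

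A fraction with zero denominator is read as $+\infty$. Lemmas 3 and 5 give, for an absolute constant $C_1$,

$$\mathbb EV(s^+)\le V(s)-\tfrac\gamma2A+C_1\gamma\sqrt{A\mathcal D}+C_1\omega\ell\gamma^2(\kappa A+\Sigma^2+\mathcal D).$$

Use $C_1\sqrt{A\mathcal D}\le A/8+2C_1^2\mathcal D$, and then Lemma 4. By (12), the other positive multiples of $A$ total $O(c)\gamma A$, which is at most $\gamma A/8$ for small $c$. Thus, for an absolute constant $C_2$,

$$\mathbb EV(s^+)\le V(s)-\frac\gamma{4\beta^2}\|\nabla\Phi_w(x)\|^2+C_2\,\omega\ell\gamma^2\Sigma^2+C_2\,\frac{\gamma\kappa\ell\Delta}T.$$

Sum over the rounds, using $V\ge\inf\Phi_w$ and $V(s^{(0)})-\inf\Phi_w\le\Delta$. We obtain

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi_w(x^{(t)})\|^2\lesssim\kappa^2\Big(\frac\Delta{\gamma T}+\omega\ell\gamma\Sigma^2+\frac{\kappa\ell\Delta}T\Big).$$

Substituting $\gamma$ proves the theorem. ∎

## E Proof of Theorem 3

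Let $m_i=i/n$ and $q_i(y)=\sin(m_iy)$, and take

$$g_i(x,y)=\tfrac12(y-m_i)^2,\qquad f_i(x,y)=-\cos x-q_i(y)\sin x.$$

Assumption 1 holds with absolute constants. The lower-level solution is $y_w=\langle w,m\rangle$. A point $x$ is stationary for $\Phi_w$ exactly when

$$\tan x=\bar q(w):=\langle w,q(y_w)\rangle.$$

**Upper bound.** On the affine hull of the simplex, which has dimension $n-1$, take $\psi_i(\theta)=\|\theta-\mathbf e_i\|^2$. Then $\theta(w)=w$, and $X=\arctan\bar q$ is a valid decoder. Extra variables can be added with a common quadratic loss.

**Lower bound.** Consider any reformulation with $k$ variables. Let $Z=\mathbf1^\perp\subset\mathbb R^n$, with orthogonal projection $\Pi_Z$. Write $\psi=(\psi_1,\dots,\psi_n)$ and

$$J(w)=D\psi(\theta(w))\in\mathbb R^{n\times k},\qquad H(w)=\nabla^2\psi_w(\theta(w))\succ0,\qquad\mathcal T(w)=\operatorname{range}\big(\Pi_ZJ(w)\big).$$

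By the implicit function theorem, $\theta$ is $C^1$, is locally the only branch of critical points, and satisfies $D\theta\,\delta=-H^{-1}J^\top\delta$ for $\delta\in Z$. Since $\dim\mathcal T(w)\le k$, it suffices to find $w$ with $\mathcal T(w)=Z$.

*Step 1: $\mathcal T(w)$ contains $\Pi_Zm$ and $\Pi_Zq(y_w)$.* Let $\delta\in Z$ be orthogonal to $\mathcal T(w)$, so that $J^\top\delta=0$. Then $\theta(w)$ is a critical point of $\psi_{w+t\delta}$. Local uniqueness gives $\theta(w+t\delta)=\theta(w)$ for small $t$. The decoded point does not change, so

$$\bar q(w+t\delta)=\sum_i(w_i+t\delta_i)\sin\big(m_iy_w+t\,m_i\langle\delta,m\rangle\big)$$

is constant in $t$.

Suppose that $\langle\delta,m\rangle\ne0$. The frequencies $\nu_j=m_j|\langle\delta,m\rangle|$ are then positive and distinct. The functions $1$, $e^{\pm\mathrm i\nu_jt}$ and $te^{\pm\mathrm i\nu_jt}$ are linearly independent on any interval, so constancy forces $w=0$. This is impossible. Hence $\langle\delta,m\rangle=0$, and constancy now gives $\langle\delta,q(y_w)\rangle=0$. Both vectors are therefore orthogonal to every such $\delta$, which proves the claim.

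*Step 2: $\mathcal T$ is constant along a curve.* Define the $C^1$ map $\Theta(w)=\Pi_Z\psi(\theta(w))$. Its derivative on $Z$ is

$$D\Theta=-\Pi_ZJH^{-1}J^\top\Pi_Z.$$

Because $H\succ0$, this matrix is negative semidefinite and has range $\mathcal T(w)$.

Shrink $U$ to a neighborhood of a point where the rank is maximal, so that the rank is constant. By the constant rank theorem, after shrinking again, $\mathcal N=\Theta(U)$ is a $C^1$ submanifold of $Z$ with tangent space $\mathcal T(w)$ at $\Theta(w)$. There is also a $C^1$ right inverse $\varsigma:\mathcal N\to U$ of $\Theta$.

By Step 1, the fixed nonzero vector $\bar m=\Pi_Zm$ is tangent to $\mathcal N$ everywhere. Fix $o\in\mathcal N$, and write $\mathcal N$ locally as the graph of a map from its tangent space $\mathcal T_0$ at $o$ to $\mathcal T_0^\perp$. Tangency of $\bar m\in\mathcal T_0$ says that this map has zero derivative in the direction $\bar m$ at every point. Therefore $\mathcal N$ is locally invariant under translation along $\bar m$. For small $t$, the curve $w(t)=\varsigma(o+t\bar m)$ is thus well defined and satisfies $\mathcal T(w(t))=\mathcal T_0$.

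*Step 3: the lower-level solution moves along this curve.* We have $D\Theta\,\dot w=\bar m\ne0$. Since $D\Theta$ is negative semidefinite,

$$\frac d{dt}y_{w(t)}=\langle\dot w,\bar m\rangle=\langle\dot w,D\Theta\,\dot w\rangle<0.$$

Hence $y_{w(t)}$ covers an interval $I$. By Steps 1 and 2, $\mathcal T_0$ contains $\Pi_Zq(y)$ for every $y\in I$. The functions $q_1,\dots,q_n$ are linearly independent on $I$, so the vectors $q(y)$ span $\mathbb R^n$. Thus $\mathcal T_0=Z$ and $k\ge n-1$. ∎

## F Proof of Theorem 4

**Part 1.** Index the clients by $0,\pm1,\dots,\pm d_y$, and take

$$g_0=\tfrac12\|y\|^2,\qquad f_0=0,\qquad g_{\pm j}=\tfrac12\|y-\mathbf e_j\|^2,\qquad f_{\pm j}=\pm y_j.$$

Give weight $t_j>0$ to client $+j$, weight $1-\sum_jt_j>0$ to client $0$, and no weight to the others. Then $y_w^*=t$ and $\Phi_w(0)=\|t\|^2$. Let $K_t$ be the corresponding weighted sum. By strong monotonicity, its saddle point $(a(t),b(t))$ is continuous in $t$.

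Suppose that $b(t')=b(t'')=b$ for some $t'\ne t''$. The function $t\mapsto\min_aK_t(a,b)$ is concave, because it is a minimum of affine functions. It is at most $\|t\|^2$, with equality at $t'$ and $t''$. At their midpoint, this contradicts the strict convexity of $\|t\|^2$.

Hence $b(\cdot)$ is a continuous injection from an open subset of $\mathbb R^{d_y}$ into $\mathbb R^{k'}$, and invariance of domain gives $k'\ge d_y$. Using the clients $-j$ gives the value $-\|t\|^2$. The same argument with the convex function $t\mapsto\max_bK_t(a,b)$ then gives $k\ge d_y$.

**Part 2.** Let $s=4\pi\sqrt\epsilon\le1/4$, and take $f(x,y)=y$ with

$$g^0=\tfrac12y^2,\qquad g^1=\tfrac12y^2-s^3\sin(x/s)\sin(y/s).$$

Both instances have the stated constants. Their objectives satisfy $\Phi^0\equiv0$ and $\Phi^1(0)=0$. At $x=\pi s/2$, the lower-level solution of $g^1$ satisfies $y=s^2\cos(y/s)$. Hence $|y|\le s^2$ and $y\ge s^2\cos s\ge s^2/2$. So $\Phi^1-\Phi^0$ increases by at least $s^2/2$ on $[0,\pi s/2]$.

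The two surrogate value functions differ by at most $\Gamma s^3$ everywhere, so their difference increases by at most $2\Gamma s^3$ on that interval. Integrating the two derivative errors gives

$$\frac{s^2}2\le2\Gamma s^3+\pi s\sqrt\epsilon=2\Gamma s^3+\frac{s^2}4.$$

Therefore $\Gamma\ge1/(8s)=1/(32\pi\sqrt\epsilon)$. ∎
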